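\documentclass[a4paper,12pt]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\E{{\bf E}}
\def\V{{\bf Var}}
\def\de{{\rm d}}

\numberwithin{equation}{section}
\title{Round-off, the golden ratio and the discretely observed telegraph process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A telegraph process with known speed $v$ and unknown rate $\lambda$ is sampled at the times $i\Delta$, $i=0,\ldots,n$. Each position is rounded to a grid with known step $\alpha$ and uniformly random origin. We study the fraction of the Fisher information on $\lambda$ that is lost with respect to continuous observation. Put $a=\lambda\Delta$ and $b=\lambda\alpha/v$. For $a+b\le1$ and $na(a+b)\ge1$ we find this loss up to absolute constants. It depends on the continued fraction of $\theta=a/b$. For fixed $\lambda,v,\theta$, as $\Delta\to0$ and $n\Delta^2\to\infty$, the loss is at least $(2\gamma+o(1))\,ab\log(1/a)$, where $\gamma=\varphi^2/(5\log\varphi)=1.088\ldots$ and $\varphi$ is the golden ratio. Equality holds for $\theta=\varphi$, and an explicit statistic attains it. No deterministic irregular design can reduce the constant $\gamma$ below $1$. For $\theta=r/q$ in lowest terms the loss is much larger, being asymptotic to $a/r$. The same statistic gives an asymptotically efficient estimator whenever $\Delta\to0$, $\alpha\to0$ and $n\Delta\to\infty$.

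\medskip
\noindent{\bf key words:} telegraph process, round-off errors, Fisher information, three-gap theorem.
\end{abstract}

\section{Introduction}
Let $\{N(t),t\ge0\}$ be a Poisson process with rate $\lambda$, and let $V(0)$ be an independent variable, uniform on $\{-v,v\}$. The telegraph process of Goldstein (1951) and Kac (1974) is
$$
X(t)=V(0)\int_0^t(-1)^{N(u)}\,\de u .
$$
We call the Poisson events {\it switches}, and the intervals between them {\it runs}.

Estimation of $\lambda$ from the positions $X(i\Delta)$, $i=0,\ldots,n$, was first considered by De Gregorio and Iacus (2006). Iacus and Yoshida (2006) counted the increments of modulus smaller than $v\Delta$. They obtained an estimator which is, to first order, as good as continuous observation when $\Delta\to0$ and $T=n\Delta\to\infty$. Their count requires exact positions. Later work on inexact data deals with Gaussian perturbations. Khasminskii and Kutoyants (2018) estimated the rates of a telegraph signal in white noise. Ceccarelli {\it et al.} (2024) approximated the law of the increments under measurement error. Cheng (2026) proved local asymptotic normality for hidden switching diffusions. Round-off has been studied for diffusions (Delattre and Jacod, 1997; Rosenbaum, 2009), but we know of no information bound for the rounded telegraph process.

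Here we ask how close to continuous observation one can come when the data are
\begin{equation}\label{data}
Y_i=\lfloor U+X(i\Delta)/\alpha\rfloor,\qquad i=0,\ldots,n .
\end{equation}
The speed $v$ and the resolution $\alpha$ are known. The offset $U$ is uniform on $[0,1)$, independent of $X$ and not observed. The whole path on $[0,T]$ has Fisher information $T/\lambda$. We write the information in \eqref{data} as $(1-\ell)\,T/\lambda$ and call $\ell$ the {\it loss}. Throughout,
$$
a=\lambda\Delta,\qquad b=\frac{\lambda\alpha}{v},\qquad p=a+b,\qquad \theta=\frac ab=\frac{v\Delta}{\alpha},\qquad L=\lambda T .
$$
Thus $\theta$ is the number of grid cells travelled in one sampling step.

The loss turns out to depend on the arithmetic of $\theta$. Call a number {\it noble} if its continued fraction ends in an infinite string of ones, as does that of $\varphi=(1+\sqrt5)/2$, and put
$$
\gamma=\frac{\varphi^2}{5\log\varphi}=1.08810\ldots
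$$
For fixed $\lambda,v,\theta$, as $\Delta\to0$ and $n\Delta^2\to\infty$, we prove that
$$
\ell\sim
\begin{cases}
2\gamma\,ab\log(1/a)&\text{if $\theta$ is noble},\\
8\pi^{-2}\,ab\log(1/a)\log\log(1/a)&\text{in Lebesgue measure with respect to $\theta$},\\
a/r&\text{if $\theta=r/q$ in lowest terms},
\end{cases}
$$
and that the first line is a lower bound for every $\theta$.

The mechanism is as follows. Two close switches translate the rest of a run by a small amount. Rounding hides the translation unless some sampled position lies near the edge of its cell, and this is governed by the spacings of the multiples of $\theta$ modulo one.

Section \ref{sec2} proves an extremal property of these spacings, which may be of independent interest. Section \ref{sec3} contains the lower bounds, including one for irregular designs. Section \ref{sec4} constructs an estimator and derives the matching upper bounds. The letters $c,C$ denote positive absolute constants whose values may change, and $\{x\}$ is the fractional part of $x$.

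\section{Spacings of the sampled positions}\label{sec2}
The points $0,\theta,\ldots,(j-1)\theta$ cut the circle $\mathbb R/\mathbb Z$ into at most $j$ arcs. Let $S_j$ be the sum of their squared lengths, and let $\Sigma(J)=\sum_{1\le j\le J}S_j$. The sequence $S_j$ is nonincreasing, and $1/j\le S_j\le1$. Integrating over each arc gives
\begin{equation}\label{mean}
\int_0^1\min_{0\le i<j}\{u\pm i\theta\}\,\de u=\int_0^1\min_{0\le i<j}\bigl(1-\{u\pm i\theta\}\bigr)\,\de u=\frac{S_j}2 .
\end{equation}
The golden ratio is known to be extremal for the longest arc (Graham and van Lint, 1968). We need a similar property for $\Sigma$.

\begin{theorem}\label{th:gaps}
{\rm(i)} For all real $\theta$ and all $J\ge1$, $\Sigma(J)\ge\gamma\log J-C$.

{\rm(ii)} For fixed noble $\theta$, $S_j=O(1/j)$ and $\Sigma(J)=\gamma\log J+O(1)$.

{\rm(iii)} We have $\int_0^1S_j\,\de\theta\le4(1+\log j)/j$, and $\Sigma(J)/(\log J\log\log J)\to4/\pi^2$ in Lebesgue measure on $[0,1]$.
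\end{theorem}
\begin{proof}
Since $S_j$ is continuous in $\theta$, we may take $\theta=[d_0;d_1,d_2,\ldots]$ irrational. Put $q_{-1}=0$, $q_0=1$, $\eta_{-1}=1$, $\eta_0=\{\theta\}$ and
$$
q_{k+1}=d_{k+1}q_k+q_{k-1},\qquad \eta_{k+1}=\eta_{k-1}-d_{k+1}\eta_k,\qquad J_k=q_k+q_{k-1}.
$$
Then $q_k\eta_{k-1}+q_{k-1}\eta_k=1$. We use the three-gap theorem (S\'os, 1958) in the following form. If $j=J_k+rq_k+i$ with $0\le r<d_{k+1}$ and $0\le i\le q_k$, there are
\begin{equation}\label{three}
\begin{array}{rl}
q_{k-1}+rq_k+i&\text{arcs of length }\eta_k,\\
q_k-i&\text{arcs of length }\eta_{k-1}-r\eta_k,\\
i&\text{arcs of length }\eta_{k-1}-(r+1)\eta_k .
\end{array}
\end{equation}
For a given $k$ write $d=d_{k+1}$, $x=x_k=q_{k-1}/q_k$, $y=y_k=\eta_{k+1}/\eta_k$ and $w=w_k=q_k\eta_k$. The numbers $x,y,w$ lie in $[0,1]$, and
$$
w=\frac1{d+x+y},\qquad w_{k+1}-w_{k-1}=wd(y-x).
$$
By \eqref{three}, $S_j$ is affine in $i$. Summing over $i$ and then over $r$, we find
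$$
\begin{aligned}
\sum_{J_k\le j<J_{k+1}}\frac{S_j+S_{j+1}}2&=dw^2\Bigl(x+y^2+dy+\frac{d^2}3+\frac d2+\frac16\Bigr)\\
&=F_k+\frac12(1-w_k)(w_{k+1}-w_{k-1}),
\end{aligned}
$$
where $F_k$ is the part symmetric in $x$ and $y$, namely
$$
F_k=\frac d4\Bigl[(1+w)^2+w^2\Bigl(\frac{d^2-1}3+(x-y)^2\Bigr)\Bigr].
$$
The other term equals $\frac12(1-w_{k-1})(1-w_k)-\frac12(1-w_k)(1-w_{k+1})$ and telescopes. Therefore
\begin{equation}\label{sumF}
\Bigl|\Sigma(J_K)-\sum_{k=0}^{K-1}F_k\Bigr|\le C .
\end{equation}

{\it Proof of} (i). Let $\beta=\gamma/\sqrt5+2\varphi^2/25=0.69605\ldots$ and, for $0\le z\le1$,
$$
\begin{aligned}
\psi_d(z)&=\gamma\log(d+z)+\beta\Bigl(\frac1{d+z}-z\Bigr),\\
f_d(z)&=\frac d4\Bigl[\Bigl(1+\frac1{d+2z}\Bigr)^2+\frac{d^2-1}{3(d+2z)^2}\Bigr].
\end{aligned}
$$
We claim that
\begin{equation}\label{key}
F_k\ge f_d\Bigl(\frac{x+y}2\Bigr)\ge\frac{\psi_d(x)+\psi_d(y)}2 .
\end{equation}
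The first inequality is clear. For the second, note that $f_d$ is convex and that $\psi_d''(z)$ has the sign of $2\beta/\gamma-d-z$, where $2\beta/\gamma=1.279\ldots$

Let $d=1$. At $z=1/\varphi$ both $f_1$ and $\psi_1$ have value $\varphi^2/5$ and slope $-2\varphi/(5\sqrt5)$. Their common tangent lies below $f_1$. It lies above $\psi_1$ on $[2\beta/\gamma-1,1]$, where $\psi_1$ is concave. At $z=0$ it takes the value $0.7024\ldots>\beta=\psi_1(0)$, so it also lies above $\psi_1$ on the remaining interval, where $\psi_1$ is convex. This gives \eqref{key}.

For $d\ge2$ the function $\psi_d$ is concave, so it suffices that the convex function $\chi_d=f_d-\psi_d$ be positive on $[0,1]$. One tangent shows this in each case:
$$
\chi_2(\tfrac12)>0.016,\quad|\chi_2'(\tfrac12)|<0.002,\qquad \chi_3(\tfrac12)>0.08,\quad|\chi_3'(\tfrac12)|<0.09,
$$
and, for $d\ge4$,
$$
\begin{aligned}
\chi_d(0)&=\frac d3+\frac12-\gamma\log d-\frac{\beta-1/6}d\ge\chi_4(0)>0.19,\\
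\chi_d'(0)&=\beta-\frac13-\frac{1+\gamma}d+\frac{\beta-2/3}{d^2}>-0.16 .
\end{aligned}
$$

Now sum \eqref{key} over $k<K$. Since $1/(d_{k+1}+x_k)=x_{k+1}$ and $1/(d_{k+1}+y_k)=y_{k-1}$, the terms containing $\beta$ telescope. Also $\prod(d_{k+1}+x_k)=q_K$ and $\prod(d_{k+1}+y_k)=1/\eta_{K-1}\ge q_K$. Hence $\Sigma(J_K)\ge\gamma\log q_K-C$.

Finally let $J_K\le J<J_{K+1}$. As long as $r+1\le d_{K+1}/2$ in \eqref{three}, there are $q_K$ arcs of length at least $\eta_{K-1}/2\ge1/(4q_K)$, so $S_j\ge1/(16q_K)$. It follows that
$$
\Sigma(J)-\Sigma(J_K)\ge\frac{J}{32q_K}-1\ge\gamma\log\frac J{q_K}-C .
$$

{\it Proof of} (ii). Here $x_k$ and $y_k$ tend to $1/\varphi$ geometrically, so $F_k\to\varphi^2/5$ geometrically. Both $J_k$ and $1/\eta_k$ are of order $\varphi^k$. Apply \eqref{three} and \eqref{sumF}.

{\it Proof of} (iii). If $J_k\le j<J_{k+1}$, then $S_j\le\eta_{k-1}\le1/q_k$, and $q_k\theta$ is within $\eta_k\le2/j$ of an integer. For each $q\le j$, the set of $\theta\in[0,1]$ for which $q\theta$ is that close to an integer has measure at most $4/j$. Summing over $q$ gives the first claim.

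Next, $F_k=d_{k+1}/3+O(1)$. By theorems of Khintchine (1935) and L\'evy (1936),
$$
\frac{d_1+\cdots+d_K}{K\log K}\to\frac1{\log2}\quad\text{in measure},\qquad \frac{\log q_K}K\to\frac{\pi^2}{12\log2}\quad\text{a.e.}
$$
The second claim follows from \eqref{sumF} and the monotonicity of $\Sigma$.
\end{proof}

\section{Lower bounds for the estimation of $\lambda$}\label{sec3}
Write $N=N(T)$. The score of the whole path is $N/\lambda-T$, and the score of $Y=(Y_0,\ldots,Y_n)$ is its conditional expectation. This gives the missing information formula (Orchard and Woodbury, 1972)
\begin{equation}\label{loss}
\ell=\frac{\E\,\V(N\mid Y)}{L}.
\end{equation}
An unbiased estimator of $\lambda$ has variance at least $\lambda/(T(1-\ell))$.

The information carried by the moment equation of a statistic $M$ is $(\partial_\lambda\E M)^2/\V M$ (Godambe, 1960). Since $\partial_\lambda\E M={\rm Cov}(M,N)/\lambda$, it equals $(1-\ell(M))T/\lambda$ with $\ell(M)=1-{\rm Corr}(M,N)^2$. As $L\,\ell(M)$ is the mean square error of the best affine predictor of $N$ from $M$,
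\begin{equation}\label{chain}
\ell\le\ell(M)\le\V(N-M)/L .
\end{equation}
On exact data, the count of Iacus and Yoshida (2006) has $\ell(M)=1-a/(e^a-1)\sim a/2$. On rounded data it breaks down. Indeed, if $\theta$ is not an integer, a step without switches has $|Y_i-Y_{i-1}|<\theta$ with probability $1-\{\theta\}$.

In the proofs we measure time in units of $1/\lambda$ and space in units of $\alpha$. The path $Z=U+X/\alpha$ then has speed $1/b$, switches at rate one, and is sampled at the times $ia\in[0,L]$. We extend it to the whole time axis. At any time, $Z$ is uniform modulo one given the switches and the initial direction.

Let $\xi,\xi'$ be independent standard exponential variables. Put $D=\min(\xi,\xi')$, $s(t)=S_{\lceil t/a\rceil}$ and
$$
\Phi_-=b\,\E s(D),\qquad \Phi_+=b\,\E\Bigl(\sqrt{s(\xi)}+\sqrt{s(\xi')}\Bigr)^2 .
$$
Then $\Phi_-\le\Phi_+\le4\Phi_-\le4b$. We shall use the fact that shifting $\xi$, $\xi'$ or $D$ by $O(p)$ changes its law by $O(p)$ in total variation. The number $p_0$ is a sufficiently small absolute constant.

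\subsection{Hiding a pair of switches}
Cut $[0,L]$ into blocks of length $B$ and a remainder, and reveal the exact position and velocity at the ends of every block. This can only decrease the expected conditional variance in \eqref{loss}, and it makes the blocks conditionally independent. Hence
\begin{equation}\label{blocks}
L\ell\ge\sum_{\rm blocks}\E\,\V(N_B\mid\mathcal D),
\end{equation}
where $N_B$ is the number of switches in a block and $\mathcal D$ consists of its rounded observations and its two end states. A {\it configuration} $\omega$ of a block is its initial state together with its switching times.

\begin{lemma}\label{lem}
Let $A(\omega)$ be planar sets of area $|A(\omega)|\le\rho$. Suppose that a measurable map assigns to each $\omega$ and each $(t,g)\in A(\omega)$ a configuration with two more switches and the same data $\mathcal D$. Suppose that the map is injective and preserves Lebesgue measure in the time variables. Then
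$$
\E\,\V(N_B\mid\mathcal D)\ge\frac{4\,\E|A|}{(1+\sqrt\rho)^2}.
$$
\end{lemma}
\begin{proof}
Let $W=N_B-\E(N_B\mid\mathcal D)$. The ordered switching times have density $e^{-B}$, whatever their number. Integrating $W^2$ only over the image of the map gives $\E W^2\ge\E[\,|A|(W+2)^2]$. By the triangle inequality,
$\|W\|_2\ge2\sqrt{\E|A|}-\sqrt\rho\,\|W\|_2$.
\end{proof}

\subsection{The bounds}
\begin{theorem}\label{th:low}
{\rm(i)} If $L\ge1$, then $\ell\ge c\min(1,p)^2$.

{\rm(ii)} If $p\le p_0$ and $L\ge1/p$, then $\ell\ge(1-Cp^{1/4})\Phi_--Cp^2$. Consequently, whatever the value of $\theta$,
\begin{equation}\label{golden}
\ell\ge2\gamma\,ab\log(1/a)-Cp^2 .
\end{equation}

{\rm(iii)} Let $p\le p_0$ and $L\ge1/p$. Replace the sampling times by any $n+1$ deterministic times in $[0,T]$, keeping the notation $\Delta=T/n$. Then
$$
\ell\ge2\,ab\log(1/a)-Cp^2 .
$$
\end{theorem}
\begin{proof}
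(i) Take $B=1$ and $h=\min(1,p)/16$. Consider configurations with exactly one switch $\tau$, lying in the middle half of the block. For $\tau-h<t<\tau$ and $0<g<h$, replace $\tau$ by the three switches $t,\ t+g,\ \tau+g$. This map is injective with unit Jacobian. The old and new paths agree outside $[\tau-h,\tau+h]$, and on that interval both stay within $2h/b$ of the old value $Z(\tau)$.

If $a\ge b$, then $2h\le a/4$, and we require that the interval contain no sampling time. If $a<b$, then $2h/b\le1/4$, and we require that $1/4<\{Z(\tau)\}<3/4$. In both cases the data are unchanged, and the configurations retained have probability at least $c$. So $\E|A|\ge ch^2$, and Lemma \ref{lem} and \eqref{blocks} give (i).

(ii) Take $B=p^{-1/2}$. Call $\omega$ {\it regular} if its switches cut the block into pieces all longer than $2b$. For other configurations let $A(\omega)$ be empty. Let $\omega$ be regular, and let $t$ lie between consecutive switches $\tau<\tau'$ of the block, at distance $D_t>b$ from the nearer one. For $0<g<b/2$ we make the following change.
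\begin{itemize}
\item If $\tau'$ is nearer, replace it by $t,\ t+g,\ \tau'+g$, and put $I_t=[t,t+D_t+b]$.
\item If $\tau$ is nearer, replace it by $\tau-g,\ t-g,\ t$, and put $I_t=[t-D_t-b,t]$.
\end{itemize}
In the new configuration the inserted run is the only piece shorter than $b$. Its neighbours have lengths $t-\tau$ and $\tau'-t$, which shows which change was made. So the map is injective, and its Jacobian is one.

Let $G$ be the affine function that agrees with $Z$ on $[\tau,\tau']$. The two paths agree outside $I_t$. Suppose that $G$ increases and $\tau'$ is nearer, or that $G$ decreases and $\tau$ is nearer. Then, wherever the paths differ, both lie between $G-2g/b$ and $G$. In this case let $\mu_t$ be the minimum of $\{G\}$ over the sampling times in $I_t$. In the other two cases they lie between $G$ and $G+2g/b$, and we let $\mu_t$ be the minimum of $1-\{G\}$. Put $\mu_t=1$ if $I_t$ contains no sampling time.

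The data are unchanged when $g<b\mu_t/2$. Let $A(\omega)$ be the set of all such $(t,g)$. Its area is at most $Bb/2\le\sqrt p$.

Call $t$ {\it central} if it is at distance at least $2\log(1/p)$ from the ends of its block. The central points of all blocks form a set $\mathcal C$ of measure at least $(1-Cp^{1/4})L$. Fix $t\in\mathcal C$. Its distances to the neighbouring switches are distributed as $(\xi,\xi')$. Outside an event of probability $O(p)$, both lie in $(b,\log(1/p))$. Given such values, $\omega$ is regular with probability at least $1-CbB\ge1-C\sqrt p$.

The interval $I_t$ contains at most $\lceil(D_t+p)/a\rceil$ sampling times. By \eqref{mean}, the conditional mean of $\mu_t$ given the switches is therefore at least $s(D_t+p)/2$. Lemma \ref{lem} and \eqref{blocks} now give
$$
\ell\ge(1-Cp^{1/4})\,b\,\bigl(\E s(D+p)-Cp\bigr)\ge(1-Cp^{1/4})\Phi_--Cp^2 .
$$
The variable $\lceil D/a\rceil$ is geometric, so Theorem \ref{th:gaps}(i) yields
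$$
\Phi_-=b(1-e^{-2a})\,\E\Sigma(\lceil D/a\rceil)\ge2ab\bigl(\gamma\log(1/a)-C\bigr).
$$
Since $p^{1/4}ab\log(1/a)\le Cp^2$, we obtain \eqref{golden}.

(iii) Use the same construction, and let $j_t$ be the number of sampling times in $I_t$. Any $j\ge1$ points cut the circle into arcs whose squared lengths add up to at least $1/j$. So the conditional mean of $\mu_t$ is at least $1/(2+2j_t)$.

For fixed values of $(\xi,\xi')$ the intervals $I_t$ are translates of one interval of length $D+b$. Since $n=L/a$,
$$
\int_{\mathcal C}(1+j_t)\,\de t\le L+(n+1)(D+b)\le\Bigl(1+\frac1n\Bigr)\frac{L(D+p)}a .
$$
By the Cauchy--Schwarz inequality, $\int_{\mathcal C}(1+j_t)^{-1}\de t\ge(1-Cp^{1/4})La/(D+p)$. As before,
$$
\ell\ge(1-Cp^{1/4})\,b\,\Bigl(\E\frac a{D+p}-Cp\Bigr).
$$
To conclude, use $\E(D+p)^{-1}=2\log(1/p)+O(1)$ and $ab\log(p/a)\le p^2$.
\end{proof}

\section{An efficient estimator for rounded data}\label{sec4}
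Call step $i$, which goes from observation $i-1$ to observation $i$, a {\it tick} if $Y_i\ne Y_{i-1}$. Give it the sign of $Y_i-Y_{i-1}$. A {\it leg} is a maximal string of successive ticks with the same sign $\sigma$, steps that are not ticks being ignored. If its first and last ticks are $i_1$ and $i_2$, its {\it core} consists of the observations $i_1\le i<i_2$. The leg is {\it broken} if its core is not empty and
$$
\max_{i_1\le i<i_2}(Y_i-\sigma\theta i)-\min_{i_1\le i<i_2}(Y_i-\sigma\theta i)\ge1 .
$$
Equivalently, there is no $u$ such that $Y_i=\lfloor u+\sigma\theta i\rfloor$ on the core. This is a test for a digital straight segment (see Rosenfeld, 1974), here with known slope. We estimate the number of switches by
\begin{equation}\label{count}
\hat N=\#\{\text{legs}\}-1+2\,\#\{\text{broken legs}\}.
\end{equation}
This statistic does not involve $\lambda$ and is computed in one pass through the data.

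\begin{theorem}\label{th:up}
If $p\le p_0$ and $L\ge1$, then
$$
\sqrt{\V(N-\hat N)/L}\le\sqrt{\Phi_+}+Cp+C\sqrt{p/L}.
$$
If $\theta=r/q$ in lowest terms, $\Phi_+$ may be replaced by $b/q+Cqab$.
\end{theorem}
\begin{proof}
{\it Step 1: cycles.} Put $m=2a+b$. Call a run {\it long} if its length exceeds $m$, and {\it short} otherwise. Call a switch {\it clean} if both adjacent runs are long. The intervals between successive clean switches are the {\it cycles}. We need two facts.
\begin{itemize}
\item An interval of length $m$ inside a run contains two sampling times more than $b$ apart. Hence it contains a tick with the sign of the run.
\item Every tick overlaps a run of its own sign. Hence the ticks inside an interval containing $k$ switches change sign at most $k$ times.
\end{itemize}
If $\tau$ is clean, the ticks inside $[\tau-m,\tau+m]$ therefore change sign exactly once. The last tick of the old leg starts in $[\tau-m,\tau)$, and the first tick of the new leg ends in $(\tau,\tau+m]$. In this way each leg belongs to one cycle, and a cycle with $\nu$ runs has at most $\nu$ legs. Define its {\it error} by
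$$
\epsilon=\nu-\#\{\text{its legs}\}-2\,\#\{\text{its broken legs}\},\qquad|\epsilon|\le2\nu .
$$

If $\nu=1$, there is one unbroken leg and $\epsilon=0$. The value $\nu=2$ is impossible. If $\nu=3$, the runs are long, short and long, and there are one or three legs. With three legs, the ticks of each leg overlap the corresponding run, so each core lies inside a run and $\epsilon=0$. With one leg, $\epsilon=0$ if it is broken and $\epsilon=2$ otherwise.

In general no two adjacent runs of a cycle are long, so at least $(\nu-1)/2$ of its runs are short. Hence
\begin{equation}\label{tail}
P(\nu=k)\le2^km^{\lceil(k-1)/2\rceil},\quad \E[\nu^2;\nu\ge3]\le Cp,\quad\E[\nu^2;\nu\ge4]\le Cp^2 .
\end{equation}

Let $\tau_1<\tau_2<\cdots$ be the clean switches after time $0$, and let $\epsilon_k$ be the error of $[\tau_k,\tau_{k+1}]$. Let $K$ be the number of the $\tau_k$ in $[0,L]$, so that $\E K\le L$. The same decomposition applies to the finite record, with its first and last runs truncated, and $N-\hat N$ is the sum of the errors of its cycles.

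To compare the two decompositions, cut the time axis at $0$ and $L$ as well as at the switches. From each of these two points move in both directions, until reaching a switch with a long piece on either side. Away from the pieces visited, the two sums involve the same cycles. If all visited pieces are long, which has probability $1-O(p)$, the remaining cycles have zero error. Otherwise their errors are bounded by a constant times the number of pieces visited. By the count used for \eqref{tail}, this number exceeds $k$ with probability at most $(Cp)^{ck}$ for $k\ge C$. Thus
\begin{equation}\label{ends}
\Bigl\|N-\hat N-\sum_{k\le K}\epsilon_k\Bigr\|_2\le C\sqrt p .
\end{equation}

{\it Step 2: reduction to one cycle.} The times $\tau_k+m$ are stopping times, so the lists of run lengths of successive cycles are independent and identically distributed. Let $\sigma_k$ be the direction of motion just after $\tau_k$, and put
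$$
\zeta_k=\bigl(\tau_k/a,\ \sigma_kZ(\tau_k)\bigr)\in(\mathbb R/\mathbb Z)^2 .
$$
Almost surely, reflecting $Z$ does not alter the errors. So $\epsilon_k$ and $\zeta_{k+1}$ are functions of $\zeta_k$ and of the run lengths of cycle $k$. The $\zeta_k$ form a Markov chain whose kernel $Q$ preserves the uniform law.

With probability $1-O(p)$ two successive cycles are single runs, of lengths $m+\xi$ and $m+\xi'$. Then
$$
\zeta_{k+2}-\zeta_k=\bigl((2m+\xi+\xi')/a,\ (\xi-\xi')/b\bigr).
$$
The density of $(\xi+\xi',\xi-\xi')$ is at least $e^{-2}/2$ on $[1,2]\times[0,1]$, and this square contains at least $1/(4ab)$ disjoint rectangles with sides $a$ and $b$. Hence $Q^2$ dominates $c$ times the uniform law. For a bounded function $f$ with uniform mean $\bar f$, the series $H_f=\sum_{j\ge0}Q^j(f-\bar f)$ therefore satisfies
$$
H_f-QH_f=f-\bar f,\qquad\|H_f\|_\infty\le C\|f\|_\infty .
$$

We now use the martingale decomposition of Gordin and Lif\v sic (1978). Take $f(\zeta)=\E(\epsilon_k\mid\zeta_k=\zeta)$ and $\kappa=\bar f/\E(\tau_2-\tau_1)$. Both are $O(p)$ by \eqref{tail}. The variables
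$$
M_k=\epsilon_k-\kappa(\tau_{k+1}-\tau_k)+H_f(\zeta_{k+1})-H_f(\zeta_k)
$$
are martingale differences, and the event $\{k\le K\}=\{\tau_k\le L\}$ is predictable. Since $\tau_1$ and $\tau_{K+1}-L$ have bounded second moments,
$$
\Bigl\|\sum_{k\le K}\epsilon_k-\kappa L-\sum_{k\le K}M_k\Bigr\|_2\le Cp .
$$
The function $\chi(\zeta)=\E(M_k^2\mid\zeta_k=\zeta)$ is $O(p)$. Optional stopping, applied also to the martingale built from $H_\chi$, gives
$$
\E\Bigl(\sum_{k\le K}M_k\Bigr)^2=\E\sum_{k\le K}\chi(\zeta_k)\le\bar\chi\,\E K+2\|H_\chi\|_\infty\le\bar\chi L+Cp .
$$
Let $\bar\E$ refer to a cycle whose initial state $\zeta$ is uniform. Then $\sqrt{\bar\chi}\le(\bar\E\epsilon^2)^{1/2}+Cp$. In view of \eqref{ends}, it remains to show that
\begin{equation}\label{one}
\bar\E\epsilon^2\le\Phi_++Cp^2 .
\end{equation}

{\it Step 3: the error of one cycle.} By \eqref{tail} we need only consider three runs, of lengths $m+\xi$, $g\le m$ and $m+\xi'$, which produce a single unbroken leg. The joint density of $(\xi,g,\xi')$ on $\{\nu=3\}$ is at most $e^{-\xi-\xi'}$. The case $\min(\xi,\xi')\le m+a$ contributes $O(p^2)$ and is set aside.

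Say that the first run increases, and let $t$ be its end. The core contains all the sampling times in the windows $[t-\xi,t]$ and $[t+m,t+\xi']$, which do not depend on $g$. If there are $j$ and $j'$ of them, then
$$
S_j\le s(\xi-m-a),\qquad S_{j'}\le s(\xi'-m-a).
$$
In the first window $Z(ia)=u+\theta i$, where $u$ is uniform modulo one given the times. In the second $Z(ia)=u-z+\theta i$, where $z=2g/b$. Let $\mu(u)$ be the minimum of $\{u+\theta i\}$ over the first window, and let $\mu'(u)$ be the minimum of $1-\{u+\theta i\}$ over the second.

If one intercept $u^*$ fits both windows, then $u-\mu(u)\le u^*<u-z+\mu'(u-z)$. So for any $\delta\in(0,1)$, either $\delta z<\mu(u)$ or $(1-\delta)z<\mu'(u-z)$. By \eqref{mean}, the set of such $(u,z)\in[0,1)\times(0,\infty)$ has area at most
\begin{equation}\label{area}
\min_{0<\delta<1}\Bigl(\frac{S_j}{2\delta}+\frac{S_{j'}}{2(1-\delta)}\Bigr)=\frac12\bigl(\sqrt{S_j}+\sqrt{S_{j'}}\bigr)^2 .
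\end{equation}
Multiply by $\epsilon^2=4$ and by $\de g/\de z=b/2$, and integrate over $\xi,\xi'$. This proves \eqref{one}.

Finally let $\theta=r/q$. If $j,j'\ge q$, each window determines $\lfloor qu^*\rfloor$. Then $\lfloor qu\rfloor=\lfloor q(u-z)\rfloor$, and \eqref{area} improves to $1/(2q)$. The event $\min(j,j')<q$ adds at most $Cqab$ to $\bar\E\epsilon^2$.
\end{proof}

We can now determine the loss.

\begin{theorem}\label{th:main}
{\rm(i)} If $p\le1$ and $L\ge1/p$, then
$$
c\,\bigl(a^2+ab\,\Sigma(1/a)\bigr)\le\ell\le\ell(\hat N)\le C\bigl(a^2+ab\,\Sigma(1/a)\bigr).
$$

{\rm(ii)} Fix $\lambda,v,\theta$, and let $\Delta_n\to0$, $n\Delta_n^2\to\infty$ and $\alpha_n=v\Delta_n/\theta$. If $\theta$ is noble, then
$$
\ell\sim\ell(\hat N)\sim2\gamma\,ab\log(1/a),
$$
so the constant in \eqref{golden} cannot be improved. If $\theta=r/q$ in lowest terms, then $\ell\sim\ell(\hat N)\sim a/r$.

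{\rm(iii)} Along the same sequences, the ratios of $\ell$ and of $\ell(\hat N)$ to $ab\log(1/a)\log\log(1/a)$, seen as functions of $\theta$, tend to $8/\pi^2$ in Lebesgue measure on every compact subset of $(0,\infty)$.
\end{theorem}
\begin{proof}
(i) Put $\Psi=a^2+ab\Sigma(1/a)$. We first check that $\Psi\ge cp^2$. This is clear if $a\ge b$. If $a<b$, then $S_j\ge1/4$ for $j\le1+1/(2\theta)$, so $ab\Sigma(1/a)\ge b^2/8$.

Since $s$ is nonincreasing, $\Phi_-$ and $\Phi_+$ are both comparable to $b\int_0^1s(t)\,\de t$, and hence to $ab\Sigma(1/a)$. For $p\le p_0$, the lower bound follows by combining parts (i) and (ii) of Theorem \ref{th:low}. The upper bound follows from \eqref{chain} and Theorem \ref{th:up}. For $p_0<p\le1$, the quantities $\Psi$, $\ell$ and $\ell(\hat N)$ are all of order one, by Theorem \ref{th:low}(i).

(ii) and (iii) Let $\Theta=\int_0^\infty\sqrt t\,e^{-t}s(t)\,\de t$, which is at least $ca$. We have
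$$
\Phi_-=2b\int_0^\infty e^{-2t}s(t)\,\de t,\qquad
\Phi_+=2b\int_0^\infty e^{-t}s(t)\,\de t+2b\bigl(\E\sqrt{s(\xi)}\bigr)^2 .
$$
Both $e^{-t}$ and $e^{-2t}$ differ from the indicator of $[0,1]$ by at most $C\sqrt t\,e^{-t}$. Also $(\E\sqrt{s(\xi)})^2\le\sqrt\pi\,\Theta$ by the Cauchy--Schwarz inequality. Therefore
$$
|\Phi_\pm-2ab\,\Sigma(1/a)|\le Cb\,\Theta .
$$
For noble $\theta$, Theorem \ref{th:gaps}(ii) gives $\Theta=O(a)$, and so $\Phi_\pm\sim2\gamma ab\log(1/a)$. By Theorem \ref{th:gaps}(iii), the integral of $\Theta$ over a bounded set of values of $\theta$ is $O(a\log(1/a))$, and so $\Phi_\pm\sim8\pi^{-2}ab\log(1/a)\log\log(1/a)$ in measure. For $\theta=r/q$ we have $S_j\ge1/q$, so $\Phi_-\ge b/q=a/r$, and we use the last sentence of Theorem \ref{th:up}.

In all three cases $p^2$ is negligible and $L\ge1/p$ for large $n$. Theorems \ref{th:low}(ii) and \ref{th:up}, together with \eqref{chain}, complete the proof.
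\end{proof}

\begin{remark}\rm
Noble numbers are dense. Hence, in the setting of part (ii), an arbitrarily small fixed relative change of the mesh turns a loss of order $\Delta$ into one of order $\Delta^2\log(1/\Delta)$. With a noble ratio, \eqref{count} eventually loses less on rounded data than the count of Iacus and Yoshida (2006) loses on exact data.
\end{remark}

Finally we extend their efficiency theorem to rounded data. No relation between $\alpha_n$, $\Delta_n$ and $n$ is needed beyond the three limits below.

\begin{theorem}
Let $\Delta_n\to0$, $\alpha_n\to0$ and $T=n\Delta_n\to\infty$. Let the true value $\lambda_0$ be interior to a compact interval $\Lambda\subset(0,\infty)$. With probability tending to one, the equation $\E_\lambda\hat N=\hat N$ has a unique solution $\hat\lambda_n\in\Lambda$, and
$$
\sqrt{n\Delta_n}\,(\hat\lambda_n-\lambda_0)\overset{d}{\to}N(0,\lambda_0).
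$$
Moreover, for fixed $\lambda$ and $T\to\infty$, the loss $\ell$ tends to zero if and only if $\Delta_n\to0$ and $\alpha_n\to0$.
\end{theorem}
\begin{proof}
Since $\Phi_+\le4b$, Theorem \ref{th:up} gives $\V_\lambda(N-\hat N)=o(T)$ uniformly on $\Lambda$. So $(\hat N-\E_{\lambda_0}\hat N)/\sqrt T$ has the same limit law $N(0,\lambda_0)$ as $(N-\lambda_0T)/\sqrt T$. Furthermore,
$$
\Bigl|\frac{\partial_\lambda\E_\lambda\hat N}T-1\Bigr|=\frac{|{\rm Cov}_\lambda(N-\hat N,N)|}{\lambda T}\le\sqrt{\frac{\V_\lambda(N-\hat N)}{\lambda T}}\to0
$$
uniformly on $\Lambda$. The first claim follows from the mean value theorem. The second follows from \eqref{chain}, Theorem \ref{th:up} and Theorem \ref{th:low}(i).
\end{proof}

\section{Conclusion}
For a telegraph process with known speed, rounded on a grid with random origin, first-order efficiency is preserved when the mesh and the grid step both vanish. The information that is still lost depends on the arithmetic of $v\Delta/\alpha$. For a fixed ratio and $n\Delta^2\to\infty$, no equidistant design loses less than $(2\gamma+o(1))\,ab\log(1/a)$. Noble ratios attain this value, both in Fisher information and in the information of the moment equation based on \eqref{count}. For general deterministic designs we have shown only that the best constant lies between $2$ and $2\gamma=2.176\ldots$; its value is left open, as is the case of sampling times that depend on the data.

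\section*{References}
{\small\parindent0pt\parskip3pt
Ceccarelli, A., Browning, A.P., Baker, R.E. (2024). Approximate solutions of a general stochastic velocity-jump model subject to discrete-time noisy observations. arXiv:2406.19787.

Cheng, Y. (2026). Filter stability and local asymptotic normality for hidden switching diffusions. arXiv:2612.21780.

De Gregorio, A., Iacus, S.M. (2006). Parametric estimation for the standard and geometric telegraph process observed at discrete times. arXiv:math/0607633.

Delattre, S., Jacod, J. (1997). A central limit theorem for normalized functions of the increments of a diffusion process, in the presence of round-off errors. {\it Bernoulli} 3, 1--28.

Godambe, V.P. (1960). An optimum property of regular maximum likelihood estimation. {\it Ann. Math. Statist.} 31, 1208--1211.

Goldstein, S. (1951). On diffusion by discontinuous movements, and on the telegraph equation. {\it Quart. J. Mech. Appl. Math.} 4, 129--156.

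Gordin, M.I., Lif\v sic, B.A. (1978). The central limit theorem for stationary Markov processes. {\it Soviet Math. Dokl.} 19, 392--394.

Graham, R.L., van Lint, J.H. (1968). On the distribution of $n\theta$ modulo 1. {\it Canad. J. Math.} 20, 1020--1024.

Iacus, S.M., Yoshida, N. (2006). Estimation for the discretely observed telegraph process. arXiv:math/0612784.

Kac, M. (1974). A stochastic model related to the telegrapher's equation. {\it Rocky Mountain J. Math.} 4, 497--509.

Khasminskii, R.Z., Kutoyants, Yu.A. (2018). On parameter estimation of hidden telegraph process. {\it Bernoulli} 24, 2064--2090.

Khintchine, A. (1935). Metrische Kettenbruchprobleme. {\it Compositio Math.} 1, 361--382.

L\'evy, P. (1936). Sur le d\'eveloppement en fraction continue d'un nombre choisi au hasard. {\it Compositio Math.} 3, 286--303.

Orchard, T., Woodbury, M.A. (1972). A missing information principle: theory and applications. {\it Proc. Sixth Berkeley Symp. Math. Statist. Probab.} 1, 697--715.

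Rosenbaum, M. (2009). Integrated volatility and round-off error. {\it Bernoulli} 15, 687--720.

Rosenfeld, A. (1974). Digital straight line segments. {\it IEEE Trans. Comput.} 23, 1264--1269.

S\'os, V.T. (1958). On the distribution mod 1 of the sequence $n\alpha$. {\it Ann. Univ. Sci. Budapest. E\"otv\"os Sect. Math.} 1, 127--134.
\par}

\end{document}
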